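# ONE SIGN CONSTRAINT CAN DESTROY STRONG CONVERGENCE OF EXTRAGRADIENT METHODS FOR LINEAR SPLIT EQUALITY AND VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous extragradient method of Kazmi, Furkan and Ali converges strongly on consistent split equality problems when the fixed point mappings in both spaces are hemicompact. With constant step sizes, it also converges strongly when all the data are affine. We show that these two conditions cannot be mixed. In our example the first variable is a real number subject only to $x\ge0$, the second is an unconstrained vector of $\ell^2$ governed by a bounded skew linear operator, and one scalar equation couples them. For step sizes in any fixed compact parts of their admissible ranges, there is an open ball of starting points from which the iterates converge weakly but not strongly. With suitable affine data, the half-line can be replaced by any closed convex set that is not an affine subspace. The construction also shows that strong convergence can fail for Korpelevich's method and the proximal point method with a skew linear operator on a half-space, and for the Douglas–Rachford sequence of a subspace and one half of another subspace.

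**Keywords:** split equality variational inequality problem; simultaneous extragradient method; hemicompact mapping; skew operator; half-space; weak convergence.

**2010 AMS Subject Classification:** 47H05, 47H09, 47J25, 49J40, 90C25.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators. Given monotone Lipschitz mappings $f,g$ and mappings $T,S$, we seek $(x^*,y^*)\in C\times Q$ such that

$$\langle fx^*,x-x^*\rangle\ge0\quad(x\in C),\qquad \langle gy^*,y-y^*\rangle\ge0\quad(y\in Q),\tag{1}$$

$$x^*=Tx^*,\qquad y^*=Sy^*,\qquad Ax^*=By^*.\tag{2}$$

We write $\Gamma$ for the solution set. The split feasibility problem of Censor and Elfving [7] is a special case.

In 2019, Kazmi, Furkan and Ali [12] treated (1)–(2) with countable families of multi-valued demicontractive mappings in place of $T$ and $S$. Their method combines a gradient step for the coupling equation, the extragradient step of Korpelevich [14], and a Mann step. Their Theorem 4.1 gives weak convergence, and strong convergence when the mappings of both families are hemicompact.

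Some additional hypothesis is needed for strong convergence. In 1975, Genel and Lindenstrauss [8] found a Mann iteration that converges only weakly. Güler [9] did the same for the proximal point method in 1991, and Hundal [11] for alternating projections in 2004. Very recently, Bauschke and Tung [4] constructed alternating projections whose Cesàro means also fail to converge strongly. Bùi, Luo and Wang [6] showed that the Douglas–Rachford method can fail to converge strongly for a subspace and a closed convex cone. In these examples the nonlinearity acts in infinitely many directions.

For linear problems, compactness is unnecessary. Baillon, Bruck and Reich [1] proved that the iterates of a linear averaged mapping converge strongly; see Bartz, Bauschke and Gao [2] for variable Mann parameters.

Since (1)–(2) involves two spaces, it is natural to assume hemicompactness in one and linearity in the other. We prove that this does not suffice, even if $H_1=H_3=\mathbb R$ and the only nonlinear operation in the algorithm is $x\mapsto\max\{x,0\}$. Our results are the following.

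* For every closed convex $C$ that is not an affine subspace, the remaining data can be chosen affine, with $T$ hemicompact, so that strong convergence fails (Theorem 4.1).
* For constant step sizes, affine subspaces are therefore exactly the sets $C$ that guarantee strong convergence for all consistent affine data (Corollary 4.1).
* One linear inequality is enough to destroy strong convergence of the extragradient, proximal point and Douglas–Rachford iterations on otherwise linear problems (Theorem 4.2).

To our knowledge, these are the first counterexamples for these methods in which the nonlinearity acts on a single coordinate.

Several ideas in the proof have earlier sources. Güler [9] transferred the failure of strong convergence from a continuous trajectory to an algorithm. Solodov and Svaiter [18] treated extragradient steps as inexact proximal steps. Our construction is guided by the correspondence between complementarity systems and passive networks with ideal diodes [10]. It uses slowly swept frequencies to control the modulus of a Fourier transform, as in chirp radar [13] and in Prikhod'ko's flat exponential sums [16].

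## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The projection onto a closed convex set $D$ is $P_D$, and its normal cone operator is $N_D$. The resolvent of a maximal monotone operator $\mathcal M$ is $J_{\mathcal M}=(I+\mathcal M)^{-1}$, so that $J_{N_D}=P_D$. We refer to [3] for standard facts about these objects. The letter $\kappa$ denotes a constant that may change from line to line.

**Definition 2.1.** A mapping $T$ is *hemicompact* if every bounded sequence with $x_n-Tx_n\to0$ has a strongly convergent subsequence. A bounded linear operator $K$ is *skew* if $K^*=-K$.

For a function $p$ of time, put $\hat p(s)=\int e^{-st}p(t)\,dt$. Functions on the imaginary axis $s=i\omega$ are regarded as functions of $\omega$, with the norm of $L^2(d\omega/2\pi)$. Thus $\|\hat p\|=\|p\|$, the latter being the $L^2$ norm. By the Paley–Wiener theorem, $p\mapsto\hat p$ maps $L^2(0,\infty)$ isometrically onto the Hardy space $\mathbf H^2$ of the half-plane $\operatorname{Re}s>0$.

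**Lemma 2.1.** [19, Section 3.4] *Let $Z$ be holomorphic for $\operatorname{Re}s>0$, with $\operatorname{Re}Z\ge0$ and $sZ(s)$ bounded. Then there is a unique finite positive measure $\mu_Z$ on $\mathbb R$ such that*
$$Z(s)=\int\frac{d\mu_Z(\omega)}{s+i\omega}.$$

**Lemma 2.2.** [5, Theorems 6.2.4 and 11.1.2] *If an entire function $m$ has exponential type at most $\Delta$ and $|m|\le1$ on $\mathbb R$, then*
$$|m(\omega)|\le e^{\Delta|\operatorname{Im}\omega|},\qquad |m'(\omega)|\le\Delta e^{\Delta|\operatorname{Im}\omega|}\qquad(\omega\in\mathbb C).$$

## 3. The Simultaneous Extragradient Algorithm

We need the algorithm of [12] only when each family consists of copies of one single-valued nonexpansive mapping, and $f,g$ are defined, monotone and $\beta$-Lipschitz on the whole spaces. Write
$$\mathcal E_\lambda^{F,D}(w)=P_D\big(w-\lambda F(P_D(w-\lambda Fw))\big).$$

**Algorithm 3.1.** Fix $\alpha_0\in(0,1)$ and $(x_1,y_1)\in H_1\times H_2$. Compute
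$$\begin{aligned}
x_{n+1}&=(\alpha_0I+(1-\alpha_0)T)\,\mathcal E^{f,C}_{\lambda_n}\,P_C\big(x_n-\gamma_nA^*(Ax_n-By_n)\big),\\
y_{n+1}&=(\alpha_0I+(1-\alpha_0)S)\,\mathcal E^{g,Q}_{\lambda_n}\,P_Q\big(y_n+\gamma_nB^*(Ax_n-By_n)\big),
\end{aligned}\tag{3}$$
where, for some $\varepsilon>0$,
$$\varepsilon\le\gamma_n\le\frac2{\|A\|^2+\|B\|^2}-\varepsilon,\qquad \varepsilon\le\lambda_n\le\frac1\beta-\varepsilon.\tag{4}$$

**Remark 3.1.** Our counterexamples have $H_3=\mathbb R$. The self-adaptive bound $\mu_n$ of [12] then equals $2/(\|A\|^2+\|B\|^2)$, so (4) covers the step sizes allowed there. (When $Ax_n=By_n$, the value of $\gamma_n$ is immaterial.) A single-valued nonexpansive mapping with a fixed point is $k$-demicontractive for every $k\in(0,1)$, and it satisfies the demiclosedness and endpoint assumptions of [12].

The operations in our examples all satisfy the following inequality.

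**Definition 3.1.** Let $\mathcal M$ be monotone and $0<c<1$. A transition from $w$ to $w^+$ is a *$c$-step for $\mathcal M$* if, whenever $a\in\mathcal M\xi$,
$$\|w^+-\xi\|^2\le\|w-\xi\|^2-2\langle a,w-\xi\rangle-c\|w^+-w\|^2+c^{-1}\|a\|^2.\tag{5}$$

The inequality remains true when $c$ is decreased.

**Lemma 3.1.** (i) *If $\mathcal M$ is maximal monotone and $0<\rho<2$, then $w^+=w+\rho(J_{\mathcal M}w-w)$ is a $c$-step for $\rho\mathcal M$. One value of $c$ serves for all $\rho$ in a compact subset of $(0,2)$.*

(ii) *If $F$ is monotone and $\beta$-Lipschitz, and $0<\lambda\beta\le\vartheta<1$, then $w^+=\mathcal E_\lambda^{F,D}(w)$ is a $c$-step for $\lambda(F+N_D)$ with $c=(1-\vartheta)/4$.*

**Proof.** (i) Put $d=w^+-w$. Then $-d\in\rho\mathcal M(w+d/\rho)$. For $a\in\rho\mathcal M\xi$, monotonicity gives $\langle d+a,w+d/\rho-\xi\rangle\le0$. Hence
$$\|w^+-\xi\|^2-\|w-\xi\|^2+2\langle a,w-\xi\rangle\le-\Big(\frac2\rho-1\Big)\|d\|^2+\frac2\rho\|a\|\|d\|,$$
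and Young's inequality gives (5).

(ii) Put $\tilde w=P_D(w-\lambda Fw)$. For $\xi\in D$, the projection inequality for $w^+$ gives
$$\begin{aligned}\|w^+-\xi\|^2\le{}&\|w-\xi\|^2-2\lambda\langle F\tilde w,\tilde w-\xi\rangle-\|w-\tilde w\|^2-\|\tilde w-w^+\|^2\\&+2\langle w-\lambda F\tilde w-\tilde w,w^+-\tilde w\rangle.\end{aligned}$$
By the projection inequality for $\tilde w$, the last term is at most $2\vartheta\|w-\tilde w\|\|w^+-\tilde w\|$. Moreover, $\lambda\langle F\tilde w,\tilde w-\xi\rangle\ge\langle a,\tilde w-\xi\rangle$ for $a\in\lambda(F+N_D)\xi$. Therefore
$$\|w^+-\xi\|^2\le\|w-\xi\|^2-2\langle a,\tilde w-\xi\rangle-4c\big(\|w-\tilde w\|^2+\|\tilde w-w^+\|^2\big).\tag{6}$$
Now use $2|\langle a,\tilde w-w\rangle|\le2c\|\tilde w-w\|^2+\|a\|^2/(2c)$ and $\|w^+-w\|^2\le2\|w-\tilde w\|^2+2\|\tilde w-w^+\|^2$. ∎

**Lemma 3.2.** *Let $\mathcal M_1,\dots,\mathcal M_m$ be monotone operators on a Hilbert space. Let $\zeta$ be a $C^1$ curve on $[0,\infty)$ whose norm tends to a finite positive limit, and put $\xi=\zeta+\dot\zeta$. Suppose that there are continuous, square integrable functions $a_j$ with*
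$$a_j(t)\in\mathcal M_j\xi(t),\qquad \dot\zeta=-(a_1+\dots+a_m).$$
*Fix $c,\delta\in(0,1)$ and a compact interval $\mathcal I\subset(0,\infty)$. Then there is an open ball $\mathcal B\not\ni0$, centered at some point $\xi(\tau)$, with the following property. If $w_1\in\mathcal B$, $h_n\in\mathcal I$, and $w_{n+1}$ is reached from $w_n$ by successive $c$-steps for $h_n\mathcal M_1,\dots,h_n\mathcal M_m$, then $\|w_n\|\ge(1-\delta)\|w_1\|$ for every $n$.*

**Proof.** Here $\kappa$ depends only on $m$, $c$ and $\mathcal I$. Put $\alpha(t)=(\sum_j\|a_j(t)\|^2)^{1/2}$, $\tau_1=\tau$ and $\tau_{n+1}=\tau_n+h_n$.

Fix $n$. Let $d=w_{n+1}-w_n$, let $\Delta^2$ be the sum of the squared lengths of the $m$ steps, and let $\bar\alpha^2=\int_{\tau_n}^{\tau_{n+1}}\alpha^2$. For $t\in[\tau_n,\tau_{n+1}]$, add the $m$ inequalities (5) for the pairs $(\xi(t),h_na_j(t))$. Each intermediate point is within $\sqrt m\,\Delta$ of $w_n$, so
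$$2\langle d-h_n\dot\zeta(t),w_n-\xi(t)\rangle+\|d\|^2\le-c\Delta^2+\kappa\alpha(t)(\alpha(t)+\Delta).$$
We have $\|\xi(t)-\zeta(\tau_n)\|\le\kappa(\alpha(t)+\bar\alpha)$ and $\|d-h_n\dot\zeta(t)\|\le\kappa(\Delta+\alpha(t))$. Replace $\xi(t)$ by $\zeta(\tau_n)$ using these bounds, and average over $t$. With $d'=\zeta(\tau_{n+1})-\zeta(\tau_n)$, this gives
$$2\langle d-d',w_n-\zeta(\tau_n)\rangle+\|d\|^2\le-c\Delta^2+\kappa\bar\alpha(\bar\alpha+\Delta).$$
Since $\|d'\|\le\kappa\bar\alpha$, we also have $\|d-d'\|^2\le\|d\|^2+\kappa\bar\alpha(\bar\alpha+\Delta)$. Consequently
$$\|w_{n+1}-\zeta(\tau_{n+1})\|^2-\|w_n-\zeta(\tau_n)\|^2\le-c\Delta^2+\kappa\bar\alpha(\bar\alpha+\Delta)\le\kappa\bar\alpha^2.$$
Summation yields
$$\|w_n-\zeta(\tau_n)\|^2\le\|w_1-\zeta(\tau)\|^2+\kappa\int_\tau^\infty\alpha^2.$$
As $\dot\zeta\in L^2$, there are arbitrarily large $\tau$ for which $\xi(\tau)-\zeta(\tau)$ is arbitrarily small. For such a $\tau$ and a small ball about $\xi(\tau)$, all the numbers $\|w_n\|$ are as close as we wish to $\lim\|\zeta(t)\|$. ∎

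## 4. Main Results

Let $\mu$ be a finite even measure on $[-1,1]$ that dominates Lebesgue measure and has no atom at $0$. Define the real Hilbert space
$$H=\{y\in L^2(\mu;\mathbb C):y(-\omega)=\overline{y(\omega)}\},$$
which is isometric to $\ell^2$. Put
$$(Ky)(\omega)=i\omega y(\omega),\qquad b(\omega)=1,\qquad H_+=\{y\in H:\langle b,y\rangle\ge0\}.$$
The operator $K$ is skew, $\|K\|\le1$, and $V=(I-K)(I+K)^{-1}$ is orthogonal. Since $\mu(\{0\})=0$ and $1/\omega\notin L^2(\mu)$,
$$Ky\in\mathbb Rb\quad\Longrightarrow\quad y=0.\tag{7}$$
Consider the firmly nonexpansive mappings
$$J_0=(I+K+N_{H_+})^{-1},\qquad J_1=\tfrac12\big(I+V(2P_{H_+}-I)\big).$$
The following proposition is proved in Section 5.

**Proposition 4.1.** *The measure $\mu$ can be chosen so that, for each $j\in\{0,1\}$, the equation $\dot z=J_jz-z$ has a solution on $[0,\infty)$ for which $\dot z\in L^2$ and $\|z(t)\|$ is nonincreasing with a positive limit. For $j=0$, this solution also satisfies $KJ_0z\in L^2$.*

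We fix such a measure for the rest of this section.

**Theorem 4.1.** *Let $C\subseteq H_1$ be a nonempty closed convex set that is not an affine subspace. Take $Q=H_2=H$, $H_3=\mathbb R$ and $f=0$. There are functionals $A,B$ of norm one, a line $\Lambda\subseteq H_1$ and a point $(x^*,y^*)$ for which the following holds with the hemicompact mapping $T=P_\Lambda$. The pair $(g,S)$ can be chosen in each of the two forms*

(a) *$S=I$, and $g(y^*+\cdot)$ is a skew linear operator of norm at most one;*

(b) *$g=0$, and $S$ is an affine isometry,*

*so that $\Gamma=\{(x^*,y^*)\}$ and Algorithm 3.1 behaves as follows. For all $\alpha_0,\delta\in(0,1)$ and $\varepsilon\in(0,\frac12)$, there is an open ball of starting points from which, for all sequences $\gamma_n,\lambda_n\in[\varepsilon,1-\varepsilon]$, we have $x_n\to x^*$, $y_n\rightharpoonup y^*$ and*
$$\|(x_n,y_n)-(x^*,y^*)\|\ge(1-\delta)\|(x_1,y_1)-(x^*,y^*)\|>0\qquad(n\ge1).\tag{8}$$
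*If $H_1=\mathbb R$ and $C=[0,\infty)$, then $T=I$, $(x^*,y^*)=(0,0)$, and $g,S$ are linear.*

**Proof.** *The data.* Choose $\bar x\notin C$ in the affine hull of $C$, and put $x^*=P_C\bar x$. The function $\langle\bar x-x^*,\cdot-x^*\rangle$ is nonpositive on $C$. It does not vanish identically on $C$, because it is positive at $\bar x$. Hence there are a unit vector $e$, a number $\eta>0$ and $\nu\in N_C(x^*)$ such that
$$x^*+[0,\eta]e\subseteq C,\qquad\langle\nu,e\rangle=-1.$$
Set
$$b_0=b/\|b\|,\quad A=\langle e,\cdot\rangle,\quad B=\langle b_0,\cdot\rangle,\quad\Lambda=x^*+\mathbb Re,\quad y^*=(Ax^*)b_0.$$
The mapping $P_\Lambda$ is hemicompact because bounded subsets of $\Lambda$ are relatively compact. Since $Ax^*=By^*$, we may translate $(x^*,y^*)$ to the origin without changing the form of (3). For $C=[0,\infty)$, it is already the origin.

Let $D$ multiply $b_0$ by $2^{-1/2}$ and act as the identity on $b_0^\perp$. Then $\tilde K=D^{-1}KD^{-1}$ is skew and injective, and $\|\tilde K\|\le2$. In case (a), take $g=\tilde K/2$. In case (b), take the orthogonal operator $S=2J_{\tilde K}-I$. In either case a solution satisfies $\tilde Ky=0$, $x\in\mathbb Re$ and $Ax=By$. Thus $\Gamma=\{(0,0)\}$.

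*The steps.* On $H_1\times H$, put $\Pi=\{(x,y):Ax=By\}$ and
$$\mathcal M_1=N_\Pi,\quad\mathcal M_2=N_{C\times H},\quad\mathcal M_3=N_{\Lambda\times H},\quad\mathcal M_4(x,y)=(0,\tilde Ky).$$
One iteration of (3) consists of four steps:

1. the projection onto $\Pi$, relaxed by $2\gamma_n$;
2. the projection onto $C\times H$;
3. the projection onto $\Lambda\times H$, relaxed by $1-\alpha_0$;
4. the extragradient step for $g$ in case (a), or the Mann step for $S$ in case (b).

Normal cones are unchanged by positive scaling. By Lemma 3.1, these are $c$-steps for $h_n\mathcal M_1,\dots,h_n\mathcal M_4$, where $h_n=\lambda_n/2$ in case (a) and $h_n=2(1-\alpha_0)$ in case (b). The constant $c$ depends only on $\varepsilon$ and $\alpha_0$.

*The comparison curve.* Let $z$ be the solution for $j=0$ in Proposition 4.1, and put $\bar z=J_0z=z+\dot z$. By the definition of $J_0$,
$$\dot z=-K\bar z+ub_0,\qquad u\ge0,\qquad B\bar z\ge0,\qquad u\,B\bar z=0.$$
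The functions $\dot z$ and $K\bar z$ are continuous and square integrable, and hence so is $u$. As $J_0$ is positively homogeneous and $\|\bar z\|\le\|z\|$, we may rescale so that $\|\bar z\|\le\eta$.

The operator $Ey=(2^{-1/2}(By)e,\,Dy)$ is an isometry of $H$ onto $\Pi\cap(\Lambda\times H)$, with adjoint $E^*(x,y)=2^{-1/2}(Ax)b_0+Dy$. Put
$$\zeta=Ez,\qquad\xi=E\bar z,\qquad a_2=(\sqrt2\,u\nu,0),\qquad a_4=(0,D^{-1}K\bar z).$$
The first component of $\xi$ lies in $[0,\eta]e$ and vanishes whenever $u>0$. Therefore $a_2\in\mathcal M_2\xi$. Also $a_4=\mathcal M_4\xi$, and
$$E^*(\dot\zeta+a_2+a_4)=\dot z-ub_0+K\bar z=0.$$
The kernel of $E^*$ is the orthogonal sum of $\Pi^\perp=\mathbb R(e,-b_0)$ and $(\Lambda\times H)^\perp=e^\perp\times\{0\}$. Hence $-(\dot\zeta+a_2+a_4)=a_1+a_3$ with continuous, square integrable $a_1\in\mathcal M_1\xi$ and $a_3\in\mathcal M_3\xi$. Lemma 3.2 now gives (8).

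*The limit.* Apply (5) with $\xi=a=0$. The iterates are bounded, and the lengths of all four steps tend to zero. At a point $y$, the fourth displacement is $-\lambda_n(I-\lambda_ng)gy$ in case (a) and $-2(1-\alpha_0)(I+\tilde K)^{-1}\tilde Ky$ in case (b). Its norm is at least a fixed positive multiple of $\|\tilde Ky\|$. Thus $\tilde Ky_n\to0$, and injectivity gives $y_n\rightharpoonup0$. In particular $By_n\to0$. The first step now gives $Ax_n\to0$, and the third gives $\operatorname{dist}(x_n,\mathbb Re)\to0$. Hence $x_n\to0$. ∎

Call the data other than $C$ *affine* if $Q$ is a closed affine subspace, $f,g$ are continuous affine monotone mappings, and $T,S$ are affine nonexpansive mappings.

**Corollary 4.1.** *For a nonempty closed convex set $C\subseteq H_1$, the following are equivalent.*

(i) *$C$ is an affine subspace.*

(ii) *For all $H_2,H_3,A,B$ and all affine data with $\Gamma\ne\emptyset$, Algorithm 3.1 with constant step sizes converges strongly to a point of $\Gamma$ from every starting point.*

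(iii) *Statement (ii) holds whenever, in addition, $T$ is hemicompact and $H_3=\mathbb R$.*

**Proof.** Clearly (ii) implies (iii), and Theorem 4.1 shows that (iii) implies (i). The remaining implication is the classical linear argument (cf. [1]).

Assume (i) and translate a solution to the origin. The iteration map $\Phi$ is then a product of four linear maps: the coupling step, the projection onto $C\times Q$, the extragradient step and the Mann step. For some $c>0$, each factor satisfies
$$\|\Phi_jw\|^2\le\|w\|^2-c\|w-\Phi_jw\|^2.$$
For the first and last factors this holds because they are averaged, and for the others it follows from Lemma 3.1. Thus $\|\Phi\|\le1$ and $\Phi^n(I-\Phi)w\to0$ for every $w$. For a linear contraction, the space is the orthogonal sum of $\ker(I-\Phi)$ and $\overline{\operatorname{ran}}(I-\Phi)$. So $\Phi^nw$ converges strongly to a fixed point of $\Phi$. By the displayed inequality, every factor fixes this point. It therefore satisfies (2), and (6) shows that it satisfies (1). ∎

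The next result involves no coupling equation.

**Theorem 4.2.** (i) *The variational inequality for $K$ on the half-space $H_+$ has the unique solution $0$. For each compact interval $\mathcal I\subset(0,1)$ there is $y_1\in H_+$ such that, for all $\lambda_n\in\mathcal I$, the extragradient iterates $y_{n+1}=\mathcal E_{\lambda_n}^{K,H_+}(y_n)$ converge weakly, but not strongly, to $0$.*

(ii) *The same holds for the proximal point iterates $y_{n+1}=J_{\lambda_n(K+N_{H_+})}y_n$ and each compact interval $\mathcal I\subset(0,\infty)$.*

(iii) *There are closed linear subspaces $\mathcal X,\mathcal Y\subset H$ and a starting point for which the Douglas–Rachford sequence*
$$y_{n+1}=\tfrac12y_n+\tfrac12(2P_{\mathcal Y}-I)(2P_{\mathcal X\cap H_+}-I)y_n$$
*converges weakly, but not strongly, to $0$.*

**Proof.** Uniqueness in (i) follows from (7). Weak convergence to a solution is known for the step sizes in (i) and (ii); see [15] and [17], respectively. Apply Lemmas 3.1 and 3.2 with $m=1$, $\mathcal M_1=K+N_{H_+}$, and the solution $\zeta=z$ for $j=0$. They give $y_1=J_0z(\tau)\in H_+$ with $\inf_n\|y_n\|>0$. This proves (i) and (ii).

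For (iii), let $(Ry)(\omega)=y(-\omega)$. Then $R$ is an orthogonal involution and $RKR=-K$. Hence $RVR=V^{-1}$, and $VR$ is also an orthogonal involution. Write $R=2P_{\mathcal X}-I$ and $VR=2P_{\mathcal Y}-I$. Since $b\in\mathcal X$, we have
$$2P_{\mathcal X\cap H_+}-I=R(2P_{H_+}-I).$$
The iteration in (iii) is therefore $y_{n+1}=J_1y_n$, which is the proximal point method for the maximal monotone operator $J_1^{-1}-I$.

Suppose that $J_1y=y$, and write $p=P_{H_+}y=y+ub$. Then $p-ub=V(p+ub)$, that is, $Kp=ub$. By (7), $p=0$ and $u=0$. So $0$ is the only fixed point, and $y_n\rightharpoonup0$ by [17]. Lemmas 3.1 and 3.2, applied to the solution for $j=1$, give a starting point with $\inf_n\|y_n\|>0$. ∎

## 5. Construction of the Example

It remains to prove Proposition 4.1. As a guide, one may picture a linear network connected to one ideal diode. The network stores a nonnegative pulse train $p_k$ and later returns it as a much longer oscillating signal $q_k$ with almost the same Fourier modulus. The diode turns $q_k$ into its envelope $p_{k+1}$, which is a far slower pulse train. The losses are summable, so a positive amount of energy moves to ever lower frequencies. The proofs do not rely on this picture.

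For $r\ge2$, let $w_r$ be the $2\pi$-periodic function equal to $r$ on $[0,2\pi/(1+r^2))$ and to $-1/r$ on the rest of $[0,2\pi)$. Its mean is zero and its mean square is one. For $M\in\mathbb N$ and $L\ge1$, put
$$\phi(t)=t+\frac{t^2}{2ML},\qquad\chi_{r,M,L}(t)=L^{-1/2}w_r(\phi(t))\,\mathbf 1_{[0,L)}(t).$$

**Lemma 5.1.** *There is a function $\Psi\ge0$, depending only on $r$ and $M$, that vanishes outside $1\le|\omega|\le M+1$, satisfies $|\|\Psi\|-1|\le\kappa rM^{-1/2}$, and has the following property. Cut $[0,L)$ into $d$ intervals, and let $\chi$ be obtained by translating the corresponding pieces of $\chi_{r,M,L}$ to arbitrary disjoint positions. Then*
$$\big\||\hat\chi|-\Psi\big\|\le\kappa\big(rM^{-1/2}+dML^{-1/4}\big).$$
*The constant $\kappa$ is absolute.*

**Proof.** The Fourier coefficients of $w_r$ satisfy $c_0=0$, $\sum|c_m|^2=1$ and $|c_m|\le r/|m|$. Thus $\sum_{|m|>M}|c_m|^2\le2r^2/M$. Since $1\le\phi'\le2$ on $[0,L]$, a change of variables shows that discarding these harmonics changes $\chi$ by at most $\kappa rM^{-1/2}$ in norm.

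Let $\mathcal I$ be a bounded interval and $c\ne0$ a real number. Completing the square gives
$$\int_{\mathcal I}e^{ict^2/2-i\omega t}\,dt=e^{\pm i\pi/4}e^{-i\omega^2/(2c)}\Big(\frac{2\pi}{|c|}\Big)^{1/2}(\mathcal U\mathbf 1_{\mathcal I})(\omega/c),$$
where $\mathcal U$ is the unitary Fourier multiplier with symbol $e^{-ix^2/(2c)}$. Independently of $\mathcal I$,
$$\|\mathcal U\mathbf 1_{\mathcal I}-\mathbf 1_{\mathcal I}\|^2\le\frac1{2\pi}\int\min\Big\{4,\frac{x^4}{4c^2}\Big\}\frac4{x^2}\,dx\le\kappa|c|^{-1/2}.$$
Apply this with $c=m/(ML)$, where $0<|m|\le M$. Up to an error of norm $\kappa|c_m|(M/L)^{1/4}$, the transform of $c_mL^{-1/2}e^{im\phi}\mathbf 1_{\mathcal I}$ equals a function with modulus $|c_m|(2\pi M/|m|)^{1/2}$ on $m\phi'(\mathcal I)$ and zero elsewhere. Translation in time does not alter this modulus.

Since $\phi'$ maps $[0,L)$ bijectively onto $[1,1+1/M)$, the sets $m\phi'(\mathcal I)$ are pairwise disjoint as $m$ and the piece $\mathcal I$ vary. The sum of the main terms therefore has modulus
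$$\Psi(\omega)=\sum_{0<|m|\le M}|c_m|\Big(\frac{2\pi M}{|m|}\Big)^{1/2}\mathbf 1_{[1,1+1/M)}(\omega/m).$$
Here $\|\Psi\|^2=\sum_{|m|\le M}|c_m|^2$. Adding the errors and using $\sum_{|m|\le M}|c_m|\le(2M)^{1/2}$ finishes the proof. ∎

**Lemma 5.2.** *Let $p,q\in L^2$ vanish outside $[0,L]$. Let $m$ be measurable, with $|m|\le1$ and $m(-\omega)=\overline{m(\omega)}$. For every $\Delta>0$ there is an entire function $\theta$, real on $\mathbb R$, such that $|\theta|\le1$ and $|\theta'|\le2\Delta$ for $\operatorname{Re}s\ge0$, and*
$$\|\theta\hat p-e^{-\Delta s}\hat q\|\le\|m\hat p-\hat q\|+\kappa\frac L\Delta(\|p\|+\|q\|),$$
*where $\kappa$ is absolute.*

**Proof.** Let $F(x)$ be the multiple of $(\sin(x/4)/x)^4$ with integral one. It has a finite first moment, and $|F(x)|\le\kappa e^{|\operatorname{Im}x|}(1+|x|)^{-4}$ on $\mathbb C$. Hence
$$m_\Delta(\omega)=\int m(x)\,\Delta F(\Delta(\omega-x))\,dx$$
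is entire, has type at most $\Delta$, and is bounded by one on $\mathbb R$. Put $\theta(s)=e^{-\Delta s}m_\Delta(-is)$. The symmetry of $m$ makes $\theta$ real on $\mathbb R$, and Lemma 2.2 gives the two bounds.

Shifting the frequency by $h$ changes $\hat p$ by at most $L|h|\|p\|$ in norm, and similarly for $\hat q$. Thus
$$\|m(\cdot-h)\hat p-\hat q\|\le\|m\hat p-\hat q\|+L|h|(\|p\|+\|q\|).$$
Integration against $\Delta F(\Delta h)\,dh$ gives the estimate. ∎

We now fix the scales
$$\rho_k=2^{k^2},\qquad r_k=\rho_{k+1}/\rho_k,\qquad M_k=2^{k^3},\qquad\ell_k=2^{k^5},$$
and the frequency bands
$$\Omega_k=\{\omega:M_k^{-9}\le\ell_k|\omega|\le M_k^9\}.$$
The index $k$ starts at a sufficiently large $k_0$; in particular $\Omega_k\subset[-1,1]$.

Call a sequence *negligible* if it is $O(2^{-ck^3})$ for some $c>0$. A negligible sequence stays negligible after multiplication by $2^{O(k^2)}$. Since $\ell_{k+1}/\ell_k\ge2^{5k^4}$, the product of $2^{O(k^3)}$ with any fixed positive power of $\ell_k/\ell_{k+1}$ or $\ell_{k-1}/\ell_k$ is negligible.

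**Lemma 5.3.** *There are times $0=t_{k_0}<t_{k_0+1}<\cdots$ tending to infinity, real functions $p_k,q_k\in L^2$, and entire functions $\theta_k$, real on $\mathbb R$, with these properties.*

(i) *The function $p_k$ is nonnegative and vanishes outside $[t_k,t_k+M_k^8\ell_k]\subset[t_k,t_{k+1})$. At every time, $q_k$ equals either $r_kp_{k+1}$ or $-p_{k+1}/r_k$. Both $\|p_k\|$ and $\|q_k\|$ tend to one.*

(ii) *The norms of $\hat p_k$ and $\hat q_k$ outside $\Omega_k$ are negligible.*

(iii) *The norm $\|\theta_k\hat p_k-\hat q_k\|$ is negligible. For $\operatorname{Re}s\ge0$, we have $|\theta_k|\le1-2^{-k}$ and $|\theta_k'|\le2^{O(k^4)}\ell_k$.*

**Proof.** By dilation we mean the isometry $p\mapsto\ell_k^{-1/2}p(\cdot/\ell_k)$. Let $\tilde p_k$ be the dilation of
$$\chi_{r_k,M_k,L}+r_k^{-1}L^{-1/2}\mathbf 1_{[0,L)},\qquad L=M_k^8.\tag{9}$$
The error in Lemma 5.1 is negligible for the first summand. Hence $n_k:=\|\tilde p_k\|=1+O(2^{-k})$. The transform of the second summand is bounded by $\min\{L^{1/2},2L^{-1/2}/|\omega|\}$, so its norm on $\{|\omega|\le M_k^{-9}\}\cup\{|\omega|\ge1\}$ is negligible.

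The function $w_r+1/r$ takes only the values $0$ and $r+1/r$. Consequently
$$\tilde p_k=n_k|E_k|^{-1/2}\mathbf 1_{E_k},$$
where $E_k\subset[0,M_k^8\ell_k)$ is a union of at most $M_k^8$ intervals, and
$$|E_k|=n_k^2M_k^8\ell_k(r_k+1/r_k)^{-2}\ge\ell_k.$$

Next put $L'=|E_{k+1}|/\ell_k$. Cut $\chi_{r_k,M_k,L'}$ into pieces whose lengths are those of the components of $E_{k+1}/\ell_k$. Translate the pieces onto these components, and dilate by $\ell_k$. The resulting function $\tilde q_k$ vanishes off $E_{k+1}$. On $E_{k+1}$ it takes the values $r_k|E_{k+1}|^{-1/2}$ and $-r_k^{-1}|E_{k+1}|^{-1/2}$. The error in Lemma 5.1 is again negligible, because $d\le M_{k+1}^8$ and $L'\ge\ell_{k+1}/\ell_k$.

Both applications of Lemma 5.1 involve the same $\Psi$. It follows that (ii) holds for $\tilde p_k$ and $\tilde q_k$. It also follows that their Fourier moduli differ by a negligible amount in norm on $\ell_k|\omega|\ge1$, and that the transform of $\tilde q_k$ has negligible norm on $\ell_k|\omega|<1$. Define $m_k$ on the first set as the phase of the transform of $\tilde q_k$ divided by that of $\tilde p_k$, taking the phase of $0$ to be $1$. Put $m_k=0$ on the second set. Then $m_k(-\omega)=\overline{m_k(\omega)}$, and $\|m_k\widehat{\tilde p_k}-\widehat{\tilde q_k}\|$ is negligible.

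Both functions vanish outside $[0,M_{k+1}^8\ell_{k+1}]$. Apply Lemma 5.2 with
$$\Delta_k=M_kM_{k+1}^8\ell_{k+1}=2^{O(k^4)}\ell_k,$$
and let $\theta_k$ be the resulting function multiplied by $1-2^{-k}$. Finally, put
$$t_{k+1}=t_k+\Delta_k,\qquad a_k=\prod_{j\ge k}\frac{n_{j+1}}{1-2^{-j}},$$
$$p_k=a_k\tilde p_k(\cdot-t_k),\qquad q_k=(1-2^{-k})a_k\tilde q_k(\cdot-t_{k+1}).$$
We have $a_k\to1$ and $(1-2^{-k})a_k=n_{k+1}a_{k+1}$, which gives (i). Properties (ii) and (iii) follow from the estimates above. ∎

Define
$$u_k=\rho_k^{-1}(p_k+q_k),\qquad v_k=\rho_k(p_k-q_k),\qquad u^\circ=\sum_ku_k,\qquad v^\circ=\sum_kv_k.$$
The sums are locally finite, and $u^\circ\in L^2$. On $[t_{k+1},t_{k+2})$,
$$u^\circ=\rho_k^{-1}(q_k+p_{k+1}/r_k),\qquad v^\circ=\rho_k(r_kp_{k+1}-q_k).$$
Lemma 5.3(i) therefore gives
$$u^\circ\ge0,\qquad v^\circ\ge0,\qquad u^\circ v^\circ=0\qquad(t\ge t_{k_0+1}).\tag{10}$$

Put $\sigma=\sigma(s)=s/(1+s)$. This maps the right half-plane onto the open disc with diameter $[0,1]$.

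**Lemma 5.4.** *There is a function $Z$ satisfying the hypotheses of Lemma 2.1 such that $\mu_Z$ is even, $\mu_Z(\{0\})=0$, and the functions $Z(\sigma)\hat u_k-\hat v_k$ belong to $\mathbf H^2$ and have negligible norms.*

**Proof.** For $\operatorname{Re}s>0$, set
$$Y_k=\frac{1+\theta_k}{1-\theta_k},\qquad X_k=M_k^{-10}\Big(\ell_ks+\frac1{\ell_ks}\Big),\qquad Z_k=\frac{\rho_k^2}{Y_k+X_k}.$$
We have $\operatorname{Re}Y_k\ge2^{-k-1}$, $|Y_k|\le2^{k+1}$ and $\operatorname{Re}X_k\ge0$. Hence $\operatorname{Re}Z_k\ge0$ and $1+|X_k|\le4^{k+2}|Y_k+X_k|$. With $G_k=4^{k+2}\rho_k^2=2^{O(k^2)}$, it follows that
$$|Z_k(s)|\le G_k\min\Big\{1,\ M_k^{10}\ell_k|s|,\ \frac{M_k^{10}}{\ell_k|s|}\Big\}.\tag{11}$$
Since $\sum G_kM_k^{10}/\ell_k<\infty$, the function $Z=\sum Z_k$ satisfies the hypotheses of Lemma 2.1. It is real on the positive axis, so $\mu_Z$ is even by uniqueness. Each $Z_k$ is bounded, and dominated convergence gives
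$$\mu_Z(\{0\})=\lim_{x\downarrow0}xZ(x)=0.$$

Each function $Z_j(\sigma)\hat u_k$ lies in $\mathbf H^2$. We estimate its norm on $s=i\omega$. On $\Omega_k$ we have $|\omega|/2\le|\sigma|\le|\omega|$ and $|\sigma-s|\le\omega^2$.

*The term $j=k$.* On $\Omega_k$,
$$|X_k(\sigma)|\le3/M_k,\qquad|\theta_k(\sigma)-\theta_k(s)|\le2^{O(k^4)}M_k^{18}/\ell_k.$$
So $(Y_k+X_k)(\sigma)-Y_k(s)$ is uniformly negligible there. Moreover,
$$\rho_k^2\hat u_k-Y_k(s)\hat v_k=\frac{2\rho_k(\hat q_k-\theta_k\hat p_k)}{1-\theta_k}$$
has negligible norm. Dividing by $(Y_k+X_k)(\sigma)$, whose modulus is at least $2^{-k-1}$, we see that $Z_k(\sigma)\hat u_k-\hat v_k$ has negligible norm on $\Omega_k$. Outside $\Omega_k$, both terms have negligible norm by (11) and Lemma 5.3(ii).

*The terms $j<k$ and $j=k+1$.* On $\Omega_k$, (11) bounds $|Z_j(\sigma)|$ by $2^{O(k^3)}\ell_{k-1}/\ell_k$ when $j<k$, and by $2^{O(k^3)}\ell_k/\ell_{k+1}$ when $j=k+1$. Outside $\Omega_k$, use $|Z_j|\le G_{k+1}$ and Lemma 5.3(ii). There are at most $k$ such terms, and the sum of their norms is negligible.

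*The terms $j\ge k+2$.* Put $\beta_j=M_j^{10}/\ell_j$. Since $1/|\sigma|\le1+1/|\omega|$, (11) gives
$$|Z_j(\sigma)|\le G_j\big(\beta_j+\min\{1,\beta_j/|\omega|\}\big).$$
Also $|\hat u_k|\le\|u_k\|_{L^1}\le\kappa(M_{k+1}^8\ell_{k+1})^{1/2}$. Therefore
$$\|Z_j(\sigma)\hat u_k\|\le\kappa G_j\big(\beta_jM_{j-1}^8\ell_{j-1}\big)^{1/2}\le2^{O(j^3)}(\ell_{j-1}/\ell_j)^{1/2}.$$
The sum over $j\ge k+2$ is negligible.

Thus $\sum_jZ_j(\sigma)\hat u_k$ converges absolutely in $\mathbf H^2$, and its distance from $\hat v_k$ is negligible. ∎

**Proof of Proposition 4.1.** Let $\mu$ be the restriction to $[-1,1]$ of the sum of $\mu_Z$ and Lebesgue measure. It has the properties required at the start of Section 4.

*Step 1: two linear systems.* Consider the following systems, with scalar input $u$, state $z\in H$ and scalar output $v$:
$$\begin{aligned}
(\Sigma_0)\qquad&\dot z=(I+K)^{-1}(ub-Kz),&v&=\langle b,z+\dot z\rangle,\\
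(\Sigma_1)\qquad&\dot z=\tfrac12(V-I)z+uVb,&v&=\langle b,z+ub\rangle.
\end{aligned}$$
Every solution of $\dot z=J_jz-z$ solves $(\Sigma_j)$ for a continuous input satisfying
$$u\ge0,\qquad v\ge0,\qquad uv=0.\tag{12}$$
For $j=0$, the vector $-ub$ is the element of the normal cone in the definition of $J_0z$. For $j=1$, the input is given by $P_{H_+}z=z+ub$.

For arbitrary locally square integrable inputs, both systems satisfy
$$\frac12\frac d{dt}\|z\|^2+\|\dot z\|^2=uv\qquad\text{almost everywhere}.\tag{13}$$
For $(\Sigma_0)$, take the inner product of $\dot z=-K(z+\dot z)+ub$ with $z+\dot z$. For $(\Sigma_1)$, take squared norms in $z+2\dot z=V(z+2ub)$.

Suppose that $z(0)=0$ and $u\in L^2$ has compact support. The state is then bounded by (13). Taking Laplace transforms gives $\hat v=W_j\hat u$ for $\operatorname{Re}s>0$, where
$$W_0(s)=\int\frac{d\mu(\omega)}{\sigma+i\omega},\qquad W_1(s)=\int\frac{1+i\omega\sigma}{\sigma+i\omega}\,d\mu(\omega).$$
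We claim that
$$W_j-Z(\sigma)\ \text{is bounded},\qquad\operatorname{Re}W_j\ge1.\tag{14}$$

Since $|\operatorname{Im}\sigma|\le\frac12$, we have $|\sigma+i\omega|\ge\frac12$ for $|\omega|\ge1$. The discarded part of $\mu_Z$ therefore contributes a bounded function. Lebesgue measure contributes $-i(\log(\sigma+i)-\log(\sigma-i))$, which is also bounded. Its real part is the angle that the segment $[-i,i]$ subtends at $\sigma$, and this is at least $\pi/2$ because $|\sigma|<1$. This proves (14) for $j=0$. For $j=1$, use $|\sigma|^2\le\operatorname{Re}\sigma$ and
$$\Big|\frac{i\omega\sigma}{\sigma+i\omega}\Big|=\Big|\sigma-\frac{\sigma^2}{\sigma+i\omega}\Big|\le2,\qquad\operatorname{Re}\frac{1+i\omega\sigma}{\sigma+i\omega}=(1+\omega^2)\operatorname{Re}\frac1{\sigma+i\omega}.$$

The second assertion of (14) implies that, for zero initial state,
$$\int_0^tuv\ge\int_0^tu^2\qquad(t>0).\tag{15}$$
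Indeed, set the input to zero after time $t$, apply Plancherel's theorem on the line $\operatorname{Re}s=x>0$, and let $x\downarrow0$.

*Step 2: an approximate solution.* Fix $j\in\{0,1\}$. By (14) and Lemma 5.4, the input $u_k$ produces from zero initial state an output $v_k+e_k$, where $\|e_k\|$ is at most $\kappa\|u_k\|$ plus a negligible term. Hence $\sum\|e_k\|<\infty$. The function $e_k$ vanishes before $t_k$, since $u_k$ and $v_k$ do. By linearity, the input $u^\circ$ produces a state $z^\circ$ and the output $v^\circ+e^\circ$, where $e^\circ=\sum e_k\in L^2$.

The truncated input $\sum_{l\le k}u_l$ produces the same state at time $t_{k+1}$. After that time, this input equals $\rho_k^{-1}q_k$, and its output equals $-\rho_kq_k+\sum_{l\le k}e_l$. Integrating (13) for the truncated input over $[t_{k+1},t_{k+2}]$ gives
$$-\tfrac12\|z^\circ(t_{k+1})\|^2\le-\|q_k\|^2+\rho_k^{-1}\|q_k\|\sum_l\|e_l\|.$$
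Consequently
$$\liminf_{k\to\infty}\|z^\circ(t_k)\|\ge\sqrt2.\tag{16}$$

*Step 3: an exact solution.* Choose $\tau\ge t_{k_0+1}$ with $\|e^\circ\|_{L^2(\tau,\infty)}\le\frac12$. Since $J_j$ is Lipschitz, the equation $\dot z=J_jz-z$ has a solution on $[\tau,\infty)$ with $z(\tau)=z^\circ(\tau)$. Let $u,v$ be its input and output.

The difference $z-z^\circ$ solves $(\Sigma_j)$ with zero state at time $\tau$, input $h=u-u^\circ$ and output $v-v^\circ-e^\circ$. By (10) and (12),
$$h(v-v^\circ)=-uv^\circ-u^\circ v\le0.$$
Thus (13) and (15) give, for every $t>\tau$,
$$\max\Big\{\int_\tau^th^2,\ \tfrac12\|z(t)-z^\circ(t)\|^2\Big\}\le-\int_\tau^the^\circ\le\frac12\Big(\int_\tau^th^2\Big)^{1/2}.$$
It follows that $\|h\|_{L^2(\tau,\infty)}\le\frac12$ and $\|z(t)-z^\circ(t)\|\le2^{-1/2}$. In particular $u=u^\circ+h\in L^2$.

By (12) and (13), $\|z(t)\|$ is nonincreasing and $\dot z\in L^2$. By (16), the limit of $\|z(t)\|$ is at least $2^{-1/2}$. For $j=0$ we also obtain $KJ_0z=ub-\dot z\in L^2$. Shifting $\tau$ to zero completes the proof. ∎

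**Example 5.1.** For $C=[0,\infty)$, case (a) of Theorem 4.1 is the iteration
$$\begin{aligned}
x_{n+1}&=\max\big\{0,\ x_n-\gamma_n(x_n-\langle b_0,y_n\rangle)\big\},\\
y_{n+1}&=(I-\lambda_ng+\lambda_n^2g^2)\big(y_n+\gamma_n(x_n-\langle b_0,y_n\rangle)b_0\big).
\end{aligned}$$
Take $\gamma_n=\lambda_n=\frac12$ and $\delta=0.01$. From an open ball of starting points, the iterates converge weakly to the unique solution $(0,0)$ and always keep at least 99 percent of their initial distance from it. If the sign constraint is removed, Corollary 4.1 gives strong convergence from every starting point.

**Remark 5.1.** The operators $\tilde K$ and $2J_{\tilde K}-I$ are not self-adjoint. Our results do not decide what happens when the linear parts of $g$ and $S$ are required to be self-adjoint.

## References

[1] J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1–9.

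[2] S. Bartz, H. H. Bauschke and Y. Gao, Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case, arXiv:2512.22817.

[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] H. H. Bauschke and Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[5] R. P. Boas, Entire Functions, Academic Press, 1954.

[6] M. N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

[7] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[8] A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81–86.

[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403–419.

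[10] W. P. M. H. Heemels, M. K. Çamlıbel and J. M. Schumacher, On the dynamic analysis of piecewise-linear networks, IEEE Trans. Circuits Syst. I 49 (2002), 315–327.

[11] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[12] K. R. Kazmi, M. Furkan and R. Ali, Simultaneous extragradient iterative method to a split equality variational inequality problem and a multiple-sets split equality fixed point problem for multi-valued demicontractive mappings, 2019.

[13] J. R. Klauder, A. C. Price, S. Darlington and W. J. Albersheim, The theory and design of chirp radars, Bell Syst. Tech. J. 39 (1960), 745–808.

[14] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747–756.

[15] N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 128 (2006), 191–201.

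[16] A. A. Prikhod'ko, Littlewood polynomials and applications of them in the spectral theory of dynamical systems, Sb. Math. 204 (2013), 910–935.

[17] R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877–898.

[18] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.

[19] G. Teschl, Mathematical Methods in Quantum Mechanics, 2nd ed., American Mathematical Society, 2014.
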